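# On the Undecidability of Conservation Laws in Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

A central goal in the study of training dynamics is to list all conservation laws of a given model. These laws correspond to the closed vector fields among the infinitesimal symmetries, and the polynomial symmetries of a polynomial model can be computed. We prove that its conservation laws cannot. For Euclidean gradient flow with the squared loss, no algorithm decides whether two given parameters of a polynomial model are distinguished by a polynomial conservation law, or by an analytic one. Thus every polynomial model has a finite list of laws that determines all of its polynomial laws, but no algorithm finds such a list, recognizes one, or bounds its degree. The proof encodes Diophantine equations in Roberts' counterexample to Hilbert's fourteenth problem and realizes the resulting vector fields through Euclidean gradients. It also shows that separating invariants of unipotent matrix groups are not computable.

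## 1 Introduction

Conservation laws record what training preserves from the initialization, whatever the data. They underlie many analyses of convergence and implicit bias, so it is useful to know when a list of laws is exhaustive. Such completeness theorems are now available for a growing number of architectures, and one would like a general method.

The analogy with Noether's theorem suggests computing the symmetries and reading off the laws. Nguyen and Montúfar (2026) made this correspondence precise. Infinitesimal symmetries are the vector fields orthogonal to all sample gradients, and conservation laws are the potentials of those that are closed. They also counted both kinds of objects near regular points. This leaves the question of whether the passage from symmetries to laws can actually be carried out.

We show that no algorithm carries it out, already for polynomial laws of polynomial models.

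### 1.1 Main contributions

- We prove that it is undecidable whether a polynomial conservation law of Euclidean gradient flow separates two given parameters. The same holds for analytic laws (Theorem 10). Consequently, complete lists of polynomial laws exist but are not computable (Corollary 11).
- We give a realization principle that turns a large class of nilpotent vector fields into Euclidean gradient flows of polynomial models, with control of the conservation laws in both directions (Theorem 8).
- We prove that separation by polynomial invariants is undecidable for unipotent matrix groups (Theorem 5), and for first integrals of a single polynomial vector field (Corollary 6).

### 1.2 Related works

**Complete sets of conservation laws.** Marcotte et al. (2023) count local laws through a Lie algebra and find polynomial laws of bounded degree by linear algebra. Completeness results for particular architectures include Marcotte et al. (2025), Tran et al. (2026) and Nguyen and Montúfar (2026). Yi and You (2026) treat deep linear networks, ReLU networks and transformers. Kunin et al. (2021) derive laws from symmetries, and Zhao et al. (2025) survey this connection. We know of no earlier undecidability result in this setting.

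**Computational invariant theory.** Invariant rings need not be finitely generated (Nagata, 1959; Roberts, 1990), but finite separating sets always exist (Derksen and Kemper, 2015). Kemper (2003) computes them for reductive groups. For non-reductive groups they have been found in special cases, for example by Dufresne and Kohls (2010). To our knowledge, the existence of a general algorithm was open. The derivation in Appendix B and its sequence of invariants are due to Roberts (1990). Linearizing that example with additional variables goes back to A'Campo-Neuen (1994).

**Undecidability and universality.** Encoding Diophantine equations by Euler operators is a known device (Denef and Lipshitz, 1984; Abramov and Petkovšek, 2012). It produces differential equations of high order, whereas conservation laws solve scalar first-order equations. Hrushovski et al. (2018) show that the polynomial relations holding on the reachable states of a polynomial program are not computable. Tao (2017) embeds flows as invariant submanifolds of Euclidean potential systems. Such an embedding does not provide conservation laws on the ambient space, so we use quotient maps instead. These are built from the Clifford systems of Ferus et al. (1981), whose quotient geometry was studied by Radeschi (2014).

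## 2 Preliminaries

A *polynomial model* is a map $\phi=(\phi_0,\dots,\phi_K):\mathbb R^D\to\mathbb R^{K+1}$ whose components are polynomials with rational coefficients. It defines the predictor $G(\theta,\mathbf x)=\langle\phi(\theta),\mathbf x\rangle$. We train it on a finite dataset $\mathcal D$ with the squared loss, using the Euclidean gradient flow

$$\dot\theta=-\nabla L_{\mathcal D}(\theta).$$

The sample gradients at $\theta$ span $W_\theta=\operatorname{span}_k\{\nabla\phi_k(\theta)\}$. All proofs are given in the appendices.

### 2.1 Conservation laws

A $C^1$ function $h:\mathbb R^D\to\mathbb R$ is a *conservation law* if it is constant along the flow for every dataset and initialization. Equivalently (Marcotte et al., 2023),

$$\langle\nabla h,\nabla\phi_k\rangle=0\qquad\text{for all }k. \tag{1}$$

We say that $h$ *separates* $\theta$ and $\theta'$ if $h(\theta)\neq h(\theta')$.

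**Definition 1.** A finite list of polynomial conservation laws is *globally complete* if every polynomial conservation law is a function of the members of the list.

No regularity is required of that function. The condition says that two parameters which agree on the list agree on all polynomial laws. It is a global counterpart of the local completeness studied by Nguyen and Montúfar (2026).

**Proposition 2.** *Every polynomial model has a globally complete list with rational coefficients. If every $\phi_k$ is homogeneous, then any two parameters separated by a real analytic conservation law on $\mathbb R^D$ are separated by a polynomial one.*

### 2.2 Symmetries

The polynomial infinitesimal symmetries are the polynomial vector fields $\chi$ with $D\phi\,\chi=0$. They form a syzygy module, so Gröbner bases give a finite generating set (Eisenbud, 1995, Chapter 15). By (1), the polynomial conservation laws are the potentials of the closed elements of this module. The undecidability therefore arises in the step of imposing closedness.

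### 2.3 A shear inside a gradient flow

A linear gradient field has a symmetric matrix, so it is never a nonzero shear. Shears can nevertheless appear after a polynomial map. On $\mathbb R^2$, put

$$\rho=u^2+v^2,\qquad q=2uv,\qquad Y=q^2,\qquad \Omega=\rho^2-q^2 .$$

On functions of $(\rho,Y)$, the field $\nabla\log|\Omega|$ acts as $8\,\partial_\rho$, and $\nabla\log|q|$ acts as $4\,\partial_\rho+8\rho\,\partial_Y$. Hence both $\partial_\rho$ and the shear $\rho\,\partial_Y$ are induced by Euclidean gradients. Section 4 iterates this construction.

## 3 Diophantine Equations, Invariants, and Vector Fields

A *first integral* of a set of vector fields will mean a real polynomial annihilated by all of them. We begin with a linear problem over a ring of first integrals.

**Definition 3.** An *invariant linear system* consists of derivations

$$\delta_k=\sum_{a=1}^m\Psi_{ka}(x)\,\partial_{y_a},\qquad \Psi_{ka}\in\mathbb Q[x_1,\dots,x_n],$$

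with ring of first integrals $R\subset\mathbb R[x,y]$, together with finitely many equations

$$\sum_{j\ge 0} f_{lj}\,s_j=0,\qquad f_{lj}=f_{lj0}(x)+\sum_{a=1}^m f_{lja}(x)\,y_a\in R\cap\mathbb Q[x,y], \tag{2}$$

in finitely many unknowns $s_j$. It is *solvable* if (2) has a solution in $R$ with $s_0(0)\neq0$.

**Theorem 4.** *From $P\in\mathbb Z[n_1,\dots,n_g]$ one can compute an invariant linear system that is solvable if and only if $P$ has a zero in $\mathbb N^g$.*

The equations (2) involve only multiplication, yet they can express differentiation. The reason is that a certain graded piece of Roberts' ring restricts, on a linear subspace, exactly to the set of pairs $(u,u')$ with $u$ a polynomial in one variable.

No algorithm decides whether $P$ has a zero in $\mathbb N^g$ (Matiyasevich, 1970). This gives two consequences of independent interest.

**Theorem 5 (Separating invariants).** *No algorithm takes strictly triangular rational matrices $N_1,\dots,N_r$ and two rational vectors, and decides whether the vectors are separated by a polynomial invariant of the group generated by the $\exp(tN_i)$. This holds even if all products $N_iN_jN_k$ vanish. In particular, no algorithm computes a finite separating set of invariants for unipotent groups.*

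**Corollary 6 (One vector field).** *No algorithm takes a nowhere vanishing polynomial vector field on $\mathbb R^d$ with rational coefficients and two rational points, and decides whether a first integral separates the points.*

## 4 Realization Principle for Conservation Laws

The vector fields of Section 3 are not gradients. We now describe a class of fields that can be realized by gradients, and show that it is large enough for our purpose.

**Definition 7.** Take a finite rooted forest with one coordinate $\zeta_\nu$ for each vertex $\nu$. The *basic field* at $\nu$ is

$$E_\nu=\Big(\prod_{\nu'\text{ a proper ancestor of }\nu}\zeta_{\nu'}\Big)\,\partial_{\zeta_\nu}.$$

A *forest system* is a finite set of rational linear combinations of the $E_\nu$ in which every $E_\nu$ occurs. A *marking* consists of an isolated vertex $t$ and a set $\mathcal V\not\ni t$ of vertices that is closed under taking ancestors. A point $b$ is *marked* if its nonzero coordinates are exactly those in $\mathcal V$, and its coordinates at the roots in $\mathcal V$ are distinct.

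We write $\mathbb L_b$ for the line through $b$ in the coordinate direction of $t$.

**Theorem 8 (Realization).** *From a marked forest system one can compute a polynomial model with homogeneous components, rational parameters $\theta_0,\theta_1$, and a marked point $b$ such that:*

1. *If a first integral of the forest system restricts to a nonconstant affine function on $\mathbb L_b$, then a polynomial conservation law separates $\theta_0$ and $\theta_1$.*
2. *If a polynomial conservation law separates $\theta_0$ and $\theta_1$, then some first integral of the forest system is nonconstant on $\mathbb L_b$.*

In a forest system, each coordinate is driven only by its own ancestors. Interactions between different trees must therefore come from Lie brackets, which are also the source of the gap between symmetries and conservation laws. The next result shows that brackets provide enough interaction.

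**Proposition 9 (Encoding).** *From an invariant linear system one can compute a marked forest system such that, for every marked point $b$:*

1. *If the invariant linear system is solvable, then some first integral restricts to a nonconstant affine function on $\mathbb L_b$.*
2. *If some first integral is nonconstant on $\mathbb L_b$, then the invariant linear system is solvable.*

## 5 Application to Gradient Flow

Combining the preceding results gives our main theorem.

**Theorem 10 (Undecidability).** *From $P\in\mathbb Z[n_1,\dots,n_g]$ one can compute a polynomial model and rational parameters $\theta_0,\theta_1$ for which the following are equivalent:*

1. *$P$ has a zero in $\mathbb N^g$.*
2. *A polynomial conservation law separates $\theta_0$ and $\theta_1$.*
3. *A real analytic conservation law on $\mathbb R^D$ separates $\theta_0$ and $\theta_1$.*

*Hence neither separation problem is decidable.*

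**Corollary 11.** *There is no algorithm for any of the following tasks, given a polynomial model:*

1. *Output a globally complete list of conservation laws with rational coefficients.*
2. *Output a degree $d$ such that the laws of degree at most $d$ contain a globally complete list.*
3. *Decide whether a given list with rational coefficients is globally complete.*

The usual search for polynomial laws of increasing degree therefore always reaches a globally complete list, but no general stopping rule detects when it has done so.

## 6 Conclusion

The polynomial symmetries of a polynomial model are computable, and they determine its polynomial conservation laws. We have shown that no algorithm recovers a globally complete list of laws from them. A general method for this task must use more about the architecture than the fact that it is polynomial.

The result has limitations. Our models are constructed for the reduction and have large dimension and degree. The two parameters are singular points of the model, so there is no conflict with the computable count of local laws at generic parameters. We do not settle separation by merely smooth laws, or whether one can decide the existence of any nonconstant polynomial law. Finding the smallest degree of model at which undecidability appears is another open problem.

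## A Proofs for Section 2

### A.1 Proof for Proposition 2

The first claim follows from the standard argument for separating sets (Derksen and Kemper, 2015). Since (1) is linear with rational coefficients, the rational polynomial laws span all polynomial laws. The ideal of $\mathbb Q[\theta,\theta']$ generated by their differences $h(\theta)-h(\theta')$ is generated by finitely many such differences. The corresponding laws form a globally complete list.

Now let the $\phi_k$ be homogeneous, and let $h$ be an analytic law. Comparing degrees in (1) shows that each homogeneous Taylor component of $h$ at $0$ is a law. If no polynomial law separates $\theta$ and $\theta'$, the analytic function $s\mapsto h(s\theta)-h(s\theta')$ has zero Taylor series at $0$. It therefore vanishes at $s=1$. ∎

## B Proofs for Section 3

### B.1 Roberts' derivation

On $\mathbb R[x_1,x_2,x_3,y_1,y_2,y_3,v]$ consider

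$$\delta=\sum_{i=1}^3x_i^3\,\partial_{y_i}+(x_1x_2x_3)^2\,\partial_v .$$

Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be the standard basis of $\mathbb Z^3$. Grade the ring by

$$\deg x_i=\varepsilon_i,\qquad \deg y_i=3\varepsilon_i-(2,2,2),\qquad \deg v=0 .$$

Then $\delta$ is homogeneous of degree $(2,2,2)$. Its kernel contains the $x_i$ and the homogeneous elements

$$\Delta=x_1^3y_2-x_2^3y_1,\qquad \Delta'=x_3^3y_1-x_1^3y_3,\qquad \Gamma=x_1v-x_2^2x_3^2y_1 .$$

Write $\bar s$ for the restriction of $s$ to $y_1=y_2=0$.

**Lemma 12.**

1. *Let $s\in\ker\delta$ be homogeneous. If its degree is $0$, then $\bar s$ is constant. If its degree is $\varepsilon_1$ or $\varepsilon_3$, then for some $u\in\mathbb R[v]$ we have, respectively,*
$$\bar s=x_1u\qquad\text{or}\qquad \bar s=x_3u-x_1^2x_2^2y_3\,u'. \tag{3}$$
2. *There are linear maps $\beta_1,\beta_3:\mathbb R[v]\to\ker\delta$ such that $\beta_i(u)$ has degree $\varepsilon_i$ and the corresponding restriction in (3). Moreover $\beta_1(1)=x_1$.*
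3. *If $s\in\ker\delta$ and $\bar s=0$, then $s\in\Delta\cdot\ker\delta$.*

*Parts 1 and 3 remain true when the coefficients are polynomials in additional variables.*

*Proof.* (1) A monomial $x^ay^bv^c$ of degree $d$ satisfies $a_i=d_i+2|b|-3b_i\ge0$. If $y_i$ is its only $y$-variable, this gives $b_i\le d_i$. The claim for degree $\varepsilon_1$ follows.

In degree $0$ we get $\bar s=u(v)$, and $s$ has no term linear in $y$. Setting $y=0$ in $\delta s=0$ gives $u'=0$.

In degree $\varepsilon_3$ we get $\bar s=x_3u(v)+x_1^2x_2^2y_3\tilde u(v)$, and these are all the terms of $s$ of degree at most one in $y$. Setting $y=0$ in $\delta s=0$ gives $u'+\tilde u=0$.

(2) Put $X_i=x_i^3$ and decompose

$$\mathbb R[x,y]=\bigoplus_{r\in\{0,1,2\}^3}x^r\,\mathbb R[X,y].$$

On $\mathbb R[X,y]$, the operator $\delta=\sum X_i\partial_{y_i}$ is the raising operator of a locally finite $\mathfrak{sl}_2$-action with weight $\deg_X-\deg_y$. It therefore maps onto every space of positive weight.

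A monomial of degree $\varepsilon_i+(2,2,2)$ satisfies $|r|+3(\deg_X-\deg_y)=7$. Since $|r|\le6$, its weight is positive. So every element of $\mathbb R[x,y]$ of that degree lies in $\delta\,\mathbb R[x,y]$.

Starting with $a_0=x_i$, we can thus choose $a_j\in\mathbb R[x,y]$ with

$$\delta a_j=-(x_1x_2x_3)^2a_{j-1}.$$

Taking homogeneous components, we may assume that $a_j$ has degree $\varepsilon_i$ and is homogeneous of degree $j$ in $y$. Set $\beta_i(u)=\sum_ja_j\,u^{(j)}(v)$. The sum is finite, and $\delta\beta_i(u)=0$ by telescoping. Since $\beta_i(u)=x_iu$ at $y=0$, part 1 gives the stated restriction.

(3) If $\Delta=0$ and $x_1\neq0$, the flow of $\delta$ for time $-y_1/x_1^3$ reaches $y_1=y_2=0$. This also holds over $\mathbb C$. Hence $s$ vanishes on the irreducible hypersurface $\Delta=0$, so $\Delta$ divides $s$. The quotient lies in $\ker\delta$ because $\delta\Delta=0$. ∎

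### B.2 Proof for Theorem 4

**Step 1. A differential system.** Consider

$$P(v_1\partial_{v_1},\dots,v_g\partial_{v_g})\,u=0,\qquad u=c+\sum_k(v_k-1)w_k, \tag{4}$$

with unknowns $c\in\mathbb R$ and $u,w_k\in\mathbb R[v_1,\dots,v_g]$. The operator multiplies the monomial $v^n$ by $P(n)$. The second equation can be solved for the $w_k$ exactly when $c=u(1,\dots,1)$. Thus (4) has a solution with $c\neq0$ if and only if $P$ has a zero in $\mathbb N^g$.

By naming intermediate expressions, we rewrite (4) as finitely many equations in $c$ and polynomials $u_1,\dots,u_M$, each of one of the forms

$$u_j=v_ku_i,\qquad u_j=\partial_{v_k}u_i,\qquad \gamma_0c+\sum_i\gamma_iu_i=0\quad(\gamma_i\in\mathbb Z). \tag{5}$$

**Step 2. The invariant linear system.** Take $g$ copies of Roberts' derivation in disjoint variables, with $v_k$ in the $k$th copy. Let $R$ be their common kernel, graded by $\mathbb Z^{3g}$. Let $\xi$ be the product of the $g$ copies of $x_1$, and put $\omega=\deg\xi$.

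Replace $c$ by an unknown $s_0$ and each $u_i$ by an unknown $A_i$. Replace the three kinds of equations in (5) by

$$
\begin{aligned}
\Gamma A_i-x_1A_j-\Delta B&=0,\\
x_1^2C-x_1x_3A_i-x_2^2\Delta'A_j-\Delta B&=0,\\
\gamma_0\,\xi s_0+\textstyle\sum_i\gamma_iA_i&=0 .
\end{aligned}\tag{6}
$$

In the first two lines the coefficients belong to the $k$th copy, and $B,C$ are new unknowns for each equation. All coefficients lie in $R$ and have degree at most one in the variables $(y,v)$. So (6) is an invariant linear system.

The system is homogeneous if we assign degree $0$ to $s_0$, degree $\omega$ to each $A_i$, degree $\omega-\varepsilon_1+\varepsilon_3$ to $C$, and the matching degree to $B$. Here $\varepsilon_1,\varepsilon_3$ refer to the $k$th copy.

**Step 3. From (6) to (5).** Take a solution with $s_0(0)\neq0$. Passing to components of the assigned degrees preserves both the equations and $s_0(0)$. Now restrict to $y_1=y_2=0$ in every copy. By Lemma 12(1), there are polynomials $u_i,\tilde u$ in $v_1,\dots,v_g$ with

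$$\bar s_0=c\neq0,\qquad \bar A_i=\xi u_i,\qquad \bar C=\frac{\xi}{x_1}\big(x_3\tilde u-x_1^2x_2^2y_3\,\partial_{v_k}\tilde u\big).$$

The first and third lines of (6) reduce to the corresponding equations of (5). The second becomes

$$x_1x_3(\tilde u-u_i)+x_1^3x_2^2y_3\,(u_j-\partial_{v_k}\tilde u)=0,$$

which forces $u_j=\partial_{v_k}u_i$.

**Step 4. From (5) to (6).** Put $s_0=c$ and $A_i=\beta_1^{\otimes g}(u_i)$. Define $C$ from $u_i$ in the same way, using $\beta_3$ in the $k$th factor. The third line of (6) holds by linearity. In each of the first two lines, the terms other than $\Delta B$ sum to an element of $R$ that vanishes when $y_1=y_2=0$ in the $k$th copy. By Lemma 12(3) it equals $\Delta B$ for a polynomial $B$, and $B\in R$ because $\Delta\in R$. ∎

### B.3 Proof for Theorem 5

Given an invariant linear system, add variables $z_j$ and the fields $X_l=\sum_jf_{lj}\partial_{z_j}$. Let $e$ be the point with $z_0=1$ and all other coordinates zero. We claim that

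$$\text{a first integral of all }\delta_k,X_l\text{ separates }0\text{ and }e\iff\text{the system is solvable.}\tag{7}$$

A solution gives the first integral $\sum_js_jz_j$. Conversely, given a first integral $h$, put

$$s_j(x,y)=\int_0^1(\partial_{z_j}h)(x,y,\lambda,0,\dots,0)\,d\lambda .$$

These polynomials lie in $R$, solve (2), and satisfy $s_0(0)=h(e)-h(0)$. This proves (7).

It remains to linearize the fields. Write $\Psi_{ka}=\sum_{|\mu|\le d}\Psi_{ka\mu}x^\mu$, introduce variables $y_{a,\mu}$ for $|\mu|\le d$, and substitute $y_a=\sum_\mu x^\mu y_{a,\mu}$. Then $f_{lj}=\sum_{|\mu|\le d'}x^\mu L_{lj\mu}$, with $L_{lj\mu}$ affine in the new variables. Substitute $z_j=\sum_{|\mu|\le d'}x^\mu z_{j,\mu}$ as well. Consider the affine fields

$$\partial_{y_{a,\mu+\varepsilon_i}}-x_i\partial_{y_{a,\mu}},\qquad
\partial_{z_{j,\mu+\varepsilon_i}}-x_i\partial_{z_{j,\mu}},\qquad
\sum_{a,\mu}\Psi_{ka\mu}\partial_{y_{a,\mu}},\qquad
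\sum_{j,\mu}L_{lj\mu}\partial_{z_{j,\mu}},$$

where $\varepsilon_i$ is now a unit multi-index. The first two families annihilate exactly the polynomials in $x,y,z$. On those polynomials, the last two act as $\delta_k$ and $X_l$.

Multiply the constant terms by a new variable $x_0$, and place both test points on $x_0=1$. First integrals correspond under homogenization and restriction to $x_0=1$. The fields are now linear and strictly block triangular with respect to the three blocks $(x_0,x)$, $(y_{a,\mu})$, $(z_{j,\mu})$. The result follows from (7), Theorem 4 and Matiyasevich's theorem. ∎

### B.4 Proof for Corollary 6

List the fields in (7) as $D_1,\dots,D_r$. They commute and have polynomial flows. Add a variable $s$ and consider

$$\prod_{k=1}^r(s^2+k^2)\cdot\Big(\partial_s+\sum_{k=1}^r\frac{k}{s^2+k^2}D_k\Big).$$

Every common first integral of the $D_k$ is a first integral of this field. Conversely, a first integral $h$ of this field satisfies

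$$h\Big(s,\exp\big(\textstyle\sum_kt_kD_k\big)p\Big)=h(0,p)\qquad\text{when }t_k=\arctan(s/k).$$

Analytic continuation around $s=k\sqrt{-1}$ shifts $t_k$ by a nonzero constant and fixes the other $t_j$. The identity is polynomial in $(s,t)$, so it holds for all $(s,t)$. Setting $s=0$ shows that $h(0,\cdot)$ is a common first integral of the $D_k$. Now apply (7) to the points $(0,0)$ and $(0,e)$. ∎

## C Proofs for Section 4

### C.1 Proof for Theorem 8

We write $\nabla\log f$ for the rational field $\nabla f/f$.

**Step 1. One vertex.** For $m\ge0$ and $\ell=2^m$, define the $\ell\times\ell$ matrices

$$C_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(m-a)},\qquad a=1,\dots,m.$$

They are symmetric and traceless, and $C_aC_b+C_bC_a=2\delta_{ab}I$. The space $J=\operatorname{span}(I,C_1,\dots,C_m)$ is closed under anticommutators. For $M\in\mathbb R^{\ell\times\ell}$, put

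$$\rho=\operatorname{tr}(MM^\top),\qquad q_a=\operatorname{tr}(C_aMM^\top),\qquad \Omega=\rho^2-|q|^2 .$$

As functions of $MM^\top$, the quantities $(\rho,q)$ are linear coordinates on $J$. Since $I\in J$, the image of $M\mapsto(\rho,q)$ has nonempty interior.

In the Frobenius metric, a function $f(\rho,q)$ has gradient

$$\nabla f=2\Big(f_\rho I+\sum_af_{q_a}C_a\Big)M. \tag{8}$$

Hence $\langle\nabla\rho,\nabla\rho\rangle=4\rho$, $\langle\nabla\rho,\nabla q_a\rangle=4q_a$ and $\langle\nabla q_a,\nabla q_b\rangle=4\delta_{ab}\rho$. For a nonzero homogeneous polynomial $Q(q)$ of degree $d$, the induced fields on $(\rho,q)$ are therefore

$$\nabla\log\Omega\ \mapsto\ 8\,\partial_\rho,\qquad \nabla\log Q\ \mapsto\ 4d\,\partial_\rho+4\rho\,\nabla_q\log Q. \tag{9}$$

**Step 2. The forest.** Starting at the leaves, attach a matrix space $\Theta_\nu$ as in Step 1 to every vertex. Take $m$ to be the total dimension of the spaces of its children, so that $m=0$ at a leaf. Regard $q$ as a point of the product of those spaces.

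Let $\mathbb R^D$ be the product of the $\Theta_\nu$ over the roots. Applying the maps $q$ repeatedly, a parameter $\theta\in\mathbb R^D$ determines a matrix $M_\nu$ at each vertex. Define

$$\mu_\nu(\theta)=\rho(M_\nu),\qquad \Omega_\nu(\theta)=\Omega(M_\nu).$$

All the maps involved have Zariski dense image, so the $\Omega_\nu$ are nonzero homogeneous polynomials. By (9) and induction, $\nabla\log\Omega_\nu$ induces through $\mu$ a combination of $E_\nu$ and the basic fields of its ancestors, with positive integer coefficients.

This relation is triangular. Consequently every rational combination of basic fields is induced by a unique rational combination of the $\nabla\log\Omega_\nu$.

**Step 3. Polynomial outputs.** Put $\Pi=\prod_\nu\Omega_\nu$. The field induced by $\nabla\log\Pi$ has all coefficients nonzero. Since every basic field occurs in the forest system, some rational combination $\Xi$ of its members also has all coefficients nonzero.

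Replacing each $\mu_\nu$ by $\lambda_\nu\mu_\nu$ multiplies the coefficient of $E_\nu$ by $\lambda_\nu/\prod_{\nu'}\lambda_{\nu'}$, where $\nu'$ runs over the proper ancestors. Working down from the roots, choose nonzero rational $\lambda_\nu$ so that $\nabla\log\Pi$ induces $\Xi$. We keep the name $\mu$ for the rescaled map.

A positive integer multiple of the $k$th field of the forest system is induced by $\sum_\nu n_{k\nu}\nabla\log\Omega_\nu$ for some integers $n_{k\nu}$. Take $N>\max|n_{k\nu}|$ and define the model by

$$\phi_0=\Pi,\qquad \phi_k=\prod_\nu\Omega_\nu^{\,N+n_{k\nu}} .$$

Its components are homogeneous polynomials. The fields induced by the $\nabla\log\phi_k$ have the same rational span as the forest system.

**Step 4. The two parameters.** We construct a rational $\theta_0$ such that $M_\nu M_\nu^\top\in J$ at every vertex, and $M_\nu\neq0$ exactly for $\nu\in\mathcal V$. On any subtree, these properties are preserved under nonzero scaling.

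Work upward from the leaves. For $\nu\notin\mathcal V$ take the zero matrix. For $\nu\in\mathcal V$, let $\gamma$ list the matrices chosen for the children, and take $M=I+\sum_a\gamma_aC_a$. Then

$$MM^\top=(1+|\gamma|^2)I+2\sum_a\gamma_aC_a\in J,\qquad \rho>0,\qquad q=2\ell\gamma,$$

as required. Finally, scale the trees separately so that $b=\mu(\theta_0)$ is marked.

The space $\Theta_t$ is a real line. Let $\theta_s$ be $\theta_0$ with its $\Theta_t$-coordinate changed to $s$. Then $\mu(\theta_s)$ lies on $\mathbb L_b$ and has $t$-coordinate $\lambda_ts^2$.

If $H$ is a first integral of the forest system, then $H\circ\mu$ satisfies (1) where $\Pi\neq0$, and hence everywhere. This proves part 1.

**Step 5. Descending a conservation law.** Suppose a polynomial law $h$ separates $\theta_0$ and $\theta_1$. Then it is nonconstant along $\theta_s$. Process the vertices from the roots downward, each time replacing a matrix variable $M$ by $(\rho,q)$. We show that there remains a first integral of the induced fields that is nonconstant along the image of $\theta_s$.

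At a given stage, let $e$ denote the other variables. By (8) and (9), each field has the form

$$\dot e=X(e),\qquad \dot M=B(e,\rho,q)\,M,$$

with $X,B$ rational and $B$ taking values in $J$. These fields commute with right multiplication of $M$ by $O(\ell)$. So if $h$ is a first integral, then so is

$$\tilde h(e,M)=\int_{O(\ell)}h(e,Mk)^2\,dk .$$

Along the curve, $h(e,Mk)$ is a polynomial in $s$ whose coefficients are continuous in $k$. Let $d\ge1$ be its largest degree over all $k$. The coefficient of $s^{2d}$ in $\tilde h$ is the integral of a nonzero continuous square, so $\tilde h$ is nonconstant along the curve.

By the first fundamental theorem for $O(\ell)$ (Weyl, 1939), $\tilde h(e,M)=H(e,MM^\top)$ for a polynomial $H(e,S)$ on symmetric matrices. It is annihilated by the fields

$$\dot e=X(e),\qquad \dot S=BS+SB .$$

These fields are tangent to $\{S\in J\}$. Their denominators do not vanish identically there, because $(\rho,q)$ are coordinates on $J$. The restriction of $H$ to $J$ is therefore a first integral of the induced fields in $(e,\rho,q)$. By Step 4 the curve satisfies $MM^\top\in J$, so this restriction is still nonconstant along it.

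After the last vertex, we obtain a first integral of the forest system that is nonconstant on $\mathbb L_b$. This proves part 2. ∎

### C.2 Proof for Proposition 9

We name vertices by their coordinates. Start with roots $\rho_i$ for $i\in\{0,1,\dots,n,\circ,*\}$, and call these indices *locations*. The marking will have

$$\mathcal V=\{\rho_\circ,\rho_*,\hat T\},$$

where $\hat T$ is a child of $\rho_\circ$ introduced below. At a marked point $b$ we thus have $\rho_0=\dots=\rho_n=0$, while $\rho_\circ$ and $\rho_*$ are distinct and nonzero. The forest system that we construct does not depend on $b$.

Let $\mathcal O$ be the ring of real rational functions of the differences $\rho_i-\rho_j$ that are defined at $b$. We identify the variables $x_i$ with the cross-ratios

$$x_i=\frac{(\rho_i-\rho_0)(\rho_\circ-\rho_*)}{(\rho_i-\rho_*)(\rho_\circ-\rho_0)}\in\mathcal O,\qquad i=1,\dots,n. \tag{10}$$

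**Step 1. Double relations.** Consider symbols $e_\alpha$, each with a location $i(\alpha)$, and write $\rho_\alpha=\rho_{i(\alpha)}$. For a rational vector $c$, its *double relation* is the pair

$$\sum_\alpha c_\alpha e_\alpha,\qquad \sum_\alpha c_\alpha(\rho_\alpha-\rho_0)e_\alpha$$

in the free $\mathcal O$-module on the symbols.

**Lemma 13.** *Let $e_1,\dots,e_m$ be located at $\circ$, and let $\psi_1,\dots,\psi_k\in\mathbb Q[x]^m$. One can compute further symbols, giving $N$ in total, and finitely many double relations in which every symbol occurs, with the following property. For some $\mathcal O$-linear retraction $\pi:\mathcal O^N\to\mathcal O^m$, the double relations generate $\pi^{-1}\big(\sum_j\mathcal O\psi_j\big)$.*

*Proof.* Let $e$ be a symbol at location $i$, and suppose that $\rho_{i'}-\rho_{i''}$ is a unit. Add symbols $e'$ at $i'$ and $e''$ at $i''$, with the double relation $c=(1,1,1)$. This relation is equivalent to the definitions

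$$e'=-\frac{\rho_i-\rho_{i''}}{\rho_{i'}-\rho_{i''}}\,e,\qquad e''=-e-e' .$$

Apply this with the locations $(\circ,j,*)$, and then to $e'$ with the locations $(j,\circ,0)$. By (10), the result is a symbol at $\circ$ defined to equal $x_je$.

Repeating, we define symbols at $\circ$ for all monomial multiples of the $e_a$ that occur in the $\psi_j$, and also for each $x_1e_a$. These definitions give $\pi$ and generate its kernel. A double relation among symbols at one location is a single relation with constant coefficients, so each $\psi_j$ can now be imposed. ∎

In particular, a family $(p_\alpha)$ in any $\mathcal O$-module satisfies the double relations exactly when $(p_1,\dots,p_m)$ satisfies the $\psi_j$ and the other $p_\alpha$ are determined from these by $\pi$.

**Step 2. The base.** Apply Lemma 13 to the rows of $\Psi$. Add the following vertices:

- a child $Y_\alpha$ of $\rho_\alpha$ for each symbol;
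- a child $T_i$ of $\rho_i$ for each location;
- children $\hat Y_1,\dots,\hat Y_m$ and $\hat T$ of $\rho_\circ$.

These and the $\rho_i$ are the *base coordinates*. The *base fields* are

$$\sigma=\sum_i\partial_{\rho_i},\qquad
\tau=\sum_i\rho_i\partial_{T_i}+\rho_\circ\Big(\partial_{\hat T}+\sum_{a=1}^m\partial_{\hat Y_a}\Big),\qquad
A_c=\sum_\alpha c_\alpha\rho_\alpha\partial_{Y_\alpha}+\rho_\circ\sum_{a=1}^mc_a\partial_{\hat Y_a},$$

with one $A_c$ for each double relation. We call a function on the base *invariant* if all base fields annihilate it.

On the $Y$-coordinates, the fields $[\sigma,A_c]$ and $A_c-\rho_0[\sigma,A_c]$ act as the two vectors of the double relation. Put

$$(y_1,\dots,y_m)=\pi(Y),\qquad y_0=T_\circ-\hat T .$$

Then $y_0$ is invariant and $y_0(b)\neq0$. By Lemma 13, the invariant elements of $\mathcal O[Y]$ are exactly the elements of $\mathcal O[y_1,\dots,y_m]$ annihilated by the $\delta_k$.

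**Step 3. First integrals and linear equations.** All remaining vertices are *fiber coordinates*. They include $t$ and some roots $w$ whose children $w_D$ are labelled by base fields $D$. The forest system consists of two kinds of fields:

- for each base field $D$, the field $D+\sum_ww\,\partial_{w_D}$, where the sum is over those $w$ that have a child $w_D$;
- *equation fields* $\sum_\zeta g_\zeta\partial_\zeta$, specified below, where $\zeta$ runs over the fiber coordinates and $g_\zeta$ depends only on the base.

Attach an unknown base polynomial $h_\zeta$ to each fiber coordinate. Then $\sum_\zeta h_\zeta\,\zeta$ is a first integral if and only if

$$
\begin{aligned}
&Dh_w=-h_{w_D}&&\text{whenever }w_D\text{ exists},\\
&Dh_\zeta=0&&\text{for all other pairs }(D,\zeta),\\
&\textstyle\sum_\zeta g_\zeta h_\zeta=0&&\text{for each equation field}.
\end{aligned}\tag{11}
$$

This first integral restricts to $h_t(b)\,t$ on $\mathbb L_b$.

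Conversely, let $H$ be any first integral that is nonconstant on $\mathbb L_b$. Choose a value $t_1$ at which its derivative along the line is nonzero. Let $h_\zeta$ be $\partial_\zeta H$, evaluated at $t=t_1$ with all other fiber coordinates zero. Differentiating the identities for the first kind of field, and evaluating those for the second, gives (11).

It therefore suffices to arrange that (11) has a solution with $h_t(b)\neq0$ exactly when the invariant linear system is solvable. We may allow coefficients in $\mathcal O[1/y_0]$, because a common denominator is invariant and nonzero at $b$.

**Step 4. Two available conditions.** Let $U$ be one of the base coordinates $Y_\alpha,\hat Y_a,T_i,\hat T$, with parent $\rho_U$. Adding a child $z$ of $U$ creates an invariant unknown $h_z$, which we say lies *under* $U$. Given such unknowns and rational numbers $\gamma_z$, put

$$F=\sum_z\gamma_zU_zh_z,\qquad F^\sharp=\sum_z\gamma_z\rho_{U_z}U_zh_z ,$$

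so that $\sigma F^\sharp=F$. We can impose either the condition "$F$ is invariant" or the condition "$F=0$", with no further restriction on the $h_z$.

To do so, add a root $w$ and the equation field

$$\partial_w+\sum_z\gamma_z\rho_{U_z}U_z\,\partial_z .$$

Give $w$ a child $w_D$ for every $D\neq\sigma$. For the first condition, also give it a child $w_\sigma$. Then (11) gives $h_w=-F^\sharp$. Applying $\sigma$ shows that $F=h_{w_\sigma}$ is invariant in the first case, and that $F=0$ in the second.

Conversely, suppose the desired condition holds, and set $h_w=-F^\sharp$ and $h_{w_D}=DF^\sharp$. We must check that $DF^\sharp$ is invariant for $D\neq\sigma$. Write $DU=\lambda_U\rho_U$ with $\lambda_U$ constant. Then

$$DF^\sharp=\sum_z\gamma_z\lambda_{U_z}\rho_{U_z}^2h_z .$$

Every base field other than $\sigma$ annihilates this expression, and $\sigma DF^\sharp=2DF=0$.

**Step 5. Encoding the equations.** Introduce the following unknowns, where $l$ runs over the equations (2):

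- $s_j$ and $r_{l0},\dots,r_{lm}$ under $T_\circ$;
- $p_{l\alpha}$ under $Y_\alpha$, and $\hat p_{la}$ under $\hat Y_a$ for $a\ge1$;
- $\hat p_{l0}$ and $\hat s$ under $\hat T$.

We impose four groups of conditions.

*(a)* For unknowns $h_\alpha$ under $T_{i(\alpha)}$, the expression $\sum c_\alpha T_{i(\alpha)}h_\alpha$ is invariant exactly when $\sum c_\alpha\rho_\alpha h_\alpha=0$. Applying $\sigma$ shows that this is equivalent to the double relation $c$. Using Lemma 13 again, with further unknowns under the $T_i$, we can therefore impose exactly

$$r_{la}=\sum_jf_{lja}(x)\,s_j,\qquad a=0,\dots,m.$$

*(b)* For $a\ge1$, require $Y_ap_{la}-\hat Y_a\hat p_{la}+T_\circ r_{la}$ to be invariant. Applying $\tau$, and some $A_c$ with $c_a\neq0$, shows that this is equivalent to

$$p_{la}=\hat p_{la}=r_{la}.$$

*(c)* Require

$$\sum_\alpha Y_\alpha p_{l\alpha}+T_\circ r_{l0}-\hat T\hat p_{l0}=0 .$$

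Applying $\tau$ gives $\hat p_{l0}=r_{l0}$. Applying the $A_c$, and then $\sigma$, shows that $(p_{l\alpha})_\alpha$ satisfies the double relations of Step 2. Hence the $p_{l\alpha}$ are determined by $p_{l1},\dots,p_{lm}$ through $\pi$, and the condition amounts to

$$\sum_a\Psi_{ka}p_{la}=0\ \text{ for all }k,\qquad \sum_ay_ap_{la}+y_0r_{l0}=0 .$$

The first family already follows from (a) and (b), because $\sum_a\Psi_{ka}f_{lja}=\delta_kf_{lj}=0$.

*(d)* Add a child $t'$ of $\rho_*$ and the isolated root $t$. Add the equation field whose equation in (11) is

$$\rho_\circ(T_\circ s_0-\hat T\hat s)+\rho_*h_{t'}+h_t=0 .$$

Applying $\tau$ and $\sigma$ shows that this is equivalent to

$$\hat s=s_0,\qquad h_{t'}=-y_0s_0,\qquad h_t=(\rho_*-\rho_\circ)\,y_0s_0 .$$

Every field constructed is a rational combination of basic fields, and every basic field occurs. By (a)–(d), the system (11) has a solution with $h_t(b)\neq0$ exactly when there are invariants $s_j$ with $s_0(b)\neq0$ and

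$$\sum_j\Big(y_0f_{lj0}(x)+\sum_{a=1}^my_af_{lja}(x)\Big)s_j=0\qquad\text{for all }l. \tag{12}$$

**Step 6. Comparison with (2).** If $(s_j)$ solves (2) with $s_0(0)\neq0$, then the invariants $s_j(x,y/y_0)$ solve (12). The first of them is nonzero at $b$, since $x(b)=0$ and $y(b)=0$.

Conversely, restrict a solution of (12) to

$$T_i=0,\qquad \hat T=\hat T(b),\qquad \hat Y_a=Y_a .$$

This subspace contains $b$, and $\sigma$ and the $A_c$ are tangent to it. By Step 2, the restricted $s_j$ lie in $\mathcal O[y_1,\dots,y_m]$ and are annihilated by the $\delta_k$.

Now fix $\rho_0,\rho_\circ,\rho_*$ at their values at $b$. By (10), each $x_i$ is then an invertible fractional linear function of $\rho_i$. So the coefficients become rational functions of $x$ that are defined at $x=0$. Substitute $y_0(b)\,y$ for $y$ and clear denominators. The result is a solution of (2) in $R$ with $s_0(0)\neq0$. ∎

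## D Proofs for Section 5

### D.1 Proof for Theorem 10

Apply Theorem 4, Proposition 9 and Theorem 8 in turn. If $P$ has a zero in $\mathbb N^g$, the first parts of Proposition 9 and Theorem 8 give a polynomial law that separates $\theta_0$ and $\theta_1$. Their second parts give the converse. The components of the model are homogeneous, so statements 2 and 3 are equivalent by Proposition 2. Undecidability follows from Matiyasevich's theorem. ∎

### D.2 Proof for Corollary 11

Evaluating a globally complete list at $\theta_0$ and $\theta_1$ would decide the problem in Theorem 10. This rules out the first task.

For each $d$, linear algebra computes a rational basis of the laws of degree at most $d$. An algorithm for the second task would therefore solve the first. By Proposition 2, this basis is globally complete for all large $d$. Applying an algorithm for the third task to $d=1,2,\dots$ would then also solve the first. ∎
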